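# On the stationarity threshold of BEKK-ARCH processes and the Hurwitz problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-order Gaussian BEKK-ARCH processes of dimension $d$ with $l$ coefficient matrices, and ask for the largest number $N(d,l)$ such that $\rho(\sum_iA_i\otimes A_i)<N(d,l)$ guarantees strict stationarity. With $k=\min(d,l)$, an elementary bound is $N(d,l)\ge N_k=(k/2)e^{-\psi(k/2)}$. We prove that equality holds exactly when a sums-of-squares formula of a prescribed size exists. In particular, it holds for all $l$ if and only if $d\in\{1,2,4,8\}$. For spectral radii in $(0,N_k)\setminus\{1\}$, the same criterion decides whether the corresponding bound on the tail index, defined through moments, is sharp. As $k\to\infty$, a construction based on the octonions gives $\log N(d,l)\le(5/4+o(1))\log N_k$. For $d=l$, the factor $5/4$ cannot be lowered to one.

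*AMS 2020 subject classifications:* 60G10, 60H25, 60G70, 37H15, 11E25.

*Keywords and phrases:* Multivariate ARCH, stochastic recurrence equations, Lyapunov exponent, tail index, Hurwitz–Radon numbers.

## 1 Introduction

This paper studies how much the persistence of a multivariate ARCH process reveals about its stationarity and its tails. The BEKK-ARCH model of type $(d,l)$, due to Engle and Kroner (1995), is

$$X_t=H_t^{1/2}Z_t,\qquad H_t=C+\sum_{i=1}^lA_iX_{t-1}X_{t-1}^\intercal A_i^\intercal,\tag{1.1}$$

where the $Z_t$ are independent standard Gaussian vectors in $\mathbb R^d$, $C$ is positive definite, and $A_1,\dots,A_l$ are arbitrary real $d\times d$ matrices. Pedersen and Wintenberger (2018) observed that this Markov chain has the transition kernel of the stochastic recurrence equation (SRE)

$$X_t=M_tX_{t-1}+Q_t,\qquad M_t=M(m_t),\qquad M(v)=\sum_{i=1}^lv_iA_i,\tag{1.2}$$

with independent $m_t\sim\mathcal N(0,I_l)$ and $Q_t\sim\mathcal N(0,C)$. We call the model *stationary* if the chain has an invariant probability. Its *persistence* is

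$$\varrho=\rho\Big(\sum_{i=1}^lA_i\otimes A_i\Big).$$

For $l=1$, Pedersen and Wintenberger proved stationarity under $\varrho<3.56\ldots$ in every dimension. This is the univariate constant of Nelson (1990). For general coefficients with $l\ge2$, the sufficient condition on $\varrho$ in the literature is $\varrho<1$; see Boussama, Fuchs and Stelzer (2011) and Matsui and Pedersen (2022). What becomes of Nelson's constant when there are several terms? In other words, what is

$$N(d,l)=\inf\{\varrho:\ \text{the model is of type }(d,l)\text{ and is not stationary}\}\,?$$

Put $k=\min(d,l)$. A convexity argument gives $N(d,l)\ge N_k:=(k/2)e^{-\psi(k/2)}$. Our first main result is that the sharpness of this bound is an arithmetic matter. For $l\le d$, equality holds if and only if $l$ is at most the Hurwitz–Radon number of some integer not exceeding $d$. For $l\ge d$, it holds if and only if the product of two sums of $d$ squares is a sum of $l$ squares of real bilinear forms. The same criterion applies to the corresponding bound on the tail index, at any persistence in $(0,N_k)\setminus\{1\}$. No invertibility, irreducibility or density condition is imposed on $M_t$.

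Our second main result measures the loss when equality fails. As $k\to\infty$, the ratio $\log N(d,l)/\log N_k$ is at most $5/4+o(1)$, and it tends to one if also $\max(d,l)/k\to\infty$. For $d=l\notin\{1,2,4,8\}$, however, it is bounded away from one. The last assertion rests on a version of Hurwitz's theorem that tolerates errors in mean square.

Earlier work on BEKK-ARCH tails treats particular structures, such as diagonal coefficients (Mentemeier and Wintenberger, 2022) or triangular ones (Matsui and Pedersen, 2022; Damek and Matsui, 2022). The value $N_d$ is the stability threshold for matrices with i.i.d. Gaussian entries (Cohen and Newman, 1984; Newman, 1986), and Kargin (2014) treats such matrices multiplied by a fixed one. We know of no earlier study of the optimization over all models of a given type. The compactness step in Section 3 follows an idea in Protasov and Voynov (2017, Theorem 3), and the use of an element of minimal rank is standard for matrix semigroups; cf. Omladič and Radjavi (1997). Hurwitz's problem also governs the equality case of a different extremal problem, on tensor norms, studied by Li, Nakatsukasa, Soma and Uschmajew (2018).

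Section 2 derives the elementary bounds, Section 3 decides when they are sharp, and Section 4 treats high dimensions. Section 5 concludes. The appendix states the quoted theorems and proves the mean-square version of Hurwitz's theorem.

Notation: $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. The operator norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_1$, the spectral radius is $\rho$, and $\psi$ is the digamma function. For a random variable $Y\ge0$, let $[Y]_s=(\mathbb EY^{s/2})^{2/s}$ for $s>0$ and $[Y]_0=\exp\mathbb E\log Y$. For a probability vector $w$, let $S_w=\sum_jw_jg_j^2$ with independent standard normal $g_j$. We write $\Pi_n=M_n\cdots M_1$.

## 2 Persistence, stationarity and moments

### 2.1 Growth rates

For $s\ge0$, submultiplicativity allows us to define

$$\kappa(s)=\lim_n\,[\|\Pi_n\|^2]_s^{1/n}=\inf_n\,[\|\Pi_n\|^2]_s^{1/n}.$$

This function is non-decreasing, and $\frac12\log\kappa(0)$ is the top Lyapunov exponent. Since $\|\mathbb E\Pi_n^{\otimes2}\|\le\mathbb E\|\Pi_n\|^2\le d\,\|\mathbb E\Pi_n^{\otimes2}\|$, we have $\kappa(2)=\varrho$.

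The *tail index* of a stationary model is $\alpha=\sup\{s:\mathbb E|X_0|^s<\infty\}$. It equals the index of regular variation whenever $|X_0|$ is regularly varying.

**Lemma 2.1.** *The model is stationary if and only if $\kappa(0)<1$. In that case, for $s>0$, $\mathbb E|X_0|^s<\infty$ if and only if $\kappa(s)<1$.*

*Proof.* Since $Q_t$ has a density and is independent of $M_t$, no proper affine subspace is invariant under (1.2). Theorem A.1 gives the first claim, and $X_0$ has the law of $\sum_{n\ge0}M_1\cdots M_nQ_{n+1}$.

If $\kappa(s)<1$, this series converges in $L^s$. Conversely, given $(M_t)$, its sum is centered Gaussian with a covariance matrix of norm at least $\|C^{-1}\|^{-1}\sup_n\|M_1\cdots M_n\|^2$. Thus $\mathbb E|X_0|^s<\infty$ makes $\sup_n\|M_1\cdots M_n\|^s$ integrable. The products tend to zero almost surely, so $\mathbb E\|\Pi_n\|^s\to0$ and $\kappa(s)<1$. ∎

Call a family $(A_i)$ *normalized* if $\sum_iA_i^\intercal A_i=I$. Such a family has persistence one. The following reduction is standard.

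**Lemma 2.2.** *For a family of type $(d,l)$ with $\varrho>0$, there are finitely many numbers $r_j>0$ and normalized families of types $(d_j,l)$, $d_j\le d$, whose growth rates $\kappa_j$ satisfy*

$$\kappa(s)=\max_jr_j\kappa_j(s),\quad s\ge0,\qquad\text{and hence}\qquad\varrho=\max_jr_j.$$

*Proof.* Put the $A_i$ in a common block triangular form with irreducible diagonal blocks. Clearly $\kappa(s)$ is at least the rate of each diagonal block. Conjugation preserves $\kappa(s)$ and can make the off-diagonal blocks arbitrarily small. By Fatou's lemma, $\kappa(s)$ is an infimum of upper semicontinuous functions of $(A_i)$. It is therefore at most the rate of the block diagonal part. That rate is the maximum of the rates of the blocks, where for $s=0$ we use the almost sure convergence of $n^{-1}\log\|\Pi_n\|$.

On an irreducible block, the map $P\mapsto\sum_iA_i^\intercal PA_i$ preserves the positive semidefinite cone. It thus has an eigenvector $P\neq0$ in this cone, with eigenvalue $r\ge0$. The kernel of $P$ is invariant under every $A_i$, so $P$ is positive definite. If $r=0$, the block vanishes and may be discarded. Otherwise $(r^{-1/2}P^{1/2}A_iP^{-1/2})$ is normalized. ∎

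### 2.2 Chi-square bounds

Fix $(d,l)$ and $k=\min(d,l)$. Consider a normalized family of type $(d',l)$ with $d'\le d$, and put

$$\Sigma(x)=\sum_iA_ixx^\intercal A_i^\intercal,\qquad\Delta(x)=\operatorname{tr}\big(\Sigma(x)^2\big)-|x|^4/k.$$

For $|x|=1$, the covariance matrix $\Sigma(x)$ of $M_1x$ has trace one and rank at most $k$. Let $w\in\mathbb R^k$ list its non-zero eigenvalues, completed by zeros. Then

$$|M_1x|^2\overset{d}=S_w,\qquad\Delta(x)=\sum_{j=1}^k(w_j-1/k)^2.\tag{2.1}$$

In particular $\Pi_nx\ne0$ almost surely. Moreover,

$$\inf_{|x|=1}[|\Pi_nx|^2]_s\le\kappa(s)^n\le\sup_{|x|=1}[|\Pi_nx|^2]_s.\tag{2.2}$$

Indeed, by conditioning, $[|\Pi_{nj}x|^2]_s$ lies between the $j$th powers of the two extremes. To let $j\to\infty$, use $|\Pi_{nj}x|\le\|\Pi_{nj}\|$ for the lower bound. For the upper bound, use $[|\Pi_{nj}\xi|^2]_s\ge[\xi_1^2]_s[\|\Pi_{nj}\|^2]_s$, where $\xi$ is independent and uniform on the sphere.

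Let $c_k(s)=[\chi_k^2/k]_s$, so that

$$c_k(s)=\frac2k\left(\frac{\Gamma((k+s)/2)}{\Gamma(k/2)}\right)^{2/s}\quad(s>0),\qquad c_k(0)=\frac1{N_k}.$$

For example, $N_1\approx3.562$, $N_2\approx1.781$, $N_4\approx1.310$ and $N_8\approx1.139$. The function $c_k$ is continuous and increases strictly to infinity, with $c_k(2)=1$. For $0<r<N_k$, let $\alpha_k(r)$ be the solution $s$ of $rc_k(s)=1$.

**Proposition 2.3.** *Every model of type $(d,l)$ with $\varrho>0$ satisfies*

$$\varrho\,c_1(s)\le\kappa(s)\le\varrho\,c_k(s),\qquad0\le s\le2,$$

*and the reverse inequalities for $s\ge2$. Hence $N_k\le N(d,l)\le N_1$. If $0<\varrho<N_k$, then $\kappa(\alpha)=1$, and $\alpha$ lies between $\alpha_1(\varrho)$ and $\alpha_k(\varrho)$.*

*Proof.* We iterate a classical inequality; cf. Marshall and Proschan (1965). On the simplex of $\mathbb R^k$, the functions $\mathbb E\log S_w$ and $\mathbb ES_w^{s/2}$, $0<s<2$, are symmetric and strictly concave. Thus $c_1(s)\le[S_w]_s\le c_k(s)$, with equality on the right only for uniform $w$. For a normalized family and $|x|=1$, conditioning yields

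$$c_1(s)\,[|\Pi_jx|^2]_s\le[|\Pi_{j+1}x|^2]_s\le c_k(s)\,[|\Pi_jx|^2]_s,\qquad0\le s<2.\tag{2.3}$$

For $s>2$, strict convexity gives the reverse inequalities. In both cases the inequality involving $c_k$ is strict unless $\Delta(\Pi_jx)=0$ almost surely. The bounds on $\kappa$ follow from (2.2) and Lemma 2.2.

Let $0<\varrho<N_k$. The function $s\log\kappa(s)$ is finite and convex on $(0,\infty)$, so $\kappa$ is continuous there. It is below one near zero and tends to infinity. Lemma 2.1 gives $\kappa(\alpha)=1$. Hence $1$ lies between $\varrho c_1(\alpha)$ and $\varrho c_k(\alpha)$. ∎

Padding a family with zeros does not change $\kappa$, so $N(d,l)$ is non-increasing in both arguments. By scaling and Lemma 2.2,

$$1/N(d,l)=\sup\{\kappa(0):\ (A_i)\text{ normalized of type }(d',l),\ d'\le d\}.\tag{2.4}$$

The names of the following examples are those of Pedersen and Wintenberger (2018).

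**Example 2.4 (Diagonal BEKK-ARCH).** Here $l=1$, so the two bounds coincide. We recover the threshold $3.56\ldots$ and obtain $\alpha=\alpha_1(\varrho)$. Diagonality of $A_1$ plays no role. □

**Example 2.5 (ID BEKK-ARCH).** If $l=d^2$ and the entries of $M_t$ are i.i.d., then $\Sigma(x)$ is a multiple of the identity and $\kappa=\varrho c_d$. Thus $N(d,d^2)=N_d$. Below we determine how many terms are needed to reach this value. □

**Remark 2.6.** Marginals with different tail indices can be treated separately. Let $V$ be the smallest subspace that contains a given $u\neq0$ and is invariant under all $A_i^\intercal$. The orthogonal projection of $X_t$ on $V$ is again a BEKK-ARCH process, and its tail index is that of $u^\intercal X_0$. Indeed, the conditional variance in (1.1) shows that the subspace $\{v:\mathbb E|v^\intercal X_0|^s<\infty\}$ is invariant under all $A_i^\intercal$.

## 3 Sharpness and sums of squares

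A *formula of size $[a,b,c]$* is a bilinear map $f:\mathbb R^a\times\mathbb R^b\to\mathbb R^c$ with $|f(x,y)|=|x||y|$. Let $d*d$ be the least $c$ for which a formula of size $[d,d,c]$ exists. Its determination is part of Hurwitz's problem; see Shapiro (2000). Let $h$ be the Hurwitz–Radon function of Theorem A.2, whose values at $1,2,4,8,16,32,\dots$ are $1,2,4,8,9,10,\dots$

**Definition 3.1.** The pair $(d,l)$ is a *Hurwitz pair* if

$$l\le h\big(2^{\lfloor\log_2d\rfloor}\big)\qquad\text{or}\qquad l\ge d*d.$$

The first alternative implies $l\le d$, and the second implies $l\ge d$. Let $\mathcal I(d,l,r)$ be the set of tail indices of stationary models of type $(d,l)$ with persistence $r$.

**Theorem 3.2.** *Let $k=\min(d,l)$.*

*(i) If $(d,l)$ is a Hurwitz pair, then $N(d,l)=N_k$. For $0<r<N_k$, the set $\mathcal I(d,l,r)$ is the closed interval with endpoints $\alpha_1(r)$ and $\alpha_k(r)$.*

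*(ii) Otherwise $N(d,l)>N_k$. For $0<r<N_k$ with $r\ne1$, the number $\alpha_k(r)$ is not in the closure of $\mathcal I(d,l,r)$.*

An extremal model need only satisfy $\Delta=0$ along one orbit, and its matrices may be singular. The next lemma shows that one orbit is enough to produce a formula.

**Lemma 3.3.** *Suppose that a normalized family of type $(d',l)$, $d'\le d$, has a unit vector $x$ with*

$$\Delta\big(M(v_j)\cdots M(v_1)x\big)=0\quad\text{for all }v_1,\dots,v_j\in\mathbb R^l,\tag{3.1}$$

*for every $j\ge0$. Then $(d,l)$ is a Hurwitz pair.*

*Proof.* Suppose first that $l\ge d$. By (2.1), $\Sigma(x)$ has rank $d$. Hence $d'=d$, and the vectors $M(v)x$ fill $\mathbb R^d$. By (3.1) with $j=1$, $\Sigma(y)=|y|^2I/d$ for every $y$. Therefore

$$d\sum_{i=1}^l(z^\intercal A_iy)^2=|y|^2|z|^2,$$

which is a formula of size $[d,d,l]$.

Now let $l<d$. The Gram matrix of $A_1y,\dots,A_ly$ has the same non-zero eigenvalues as $\Sigma(y)$. With $B(v)=\sqrt l\,M(v)$, the condition $\Delta(y)=0$ thus gives $|B(v)y|=|v||y|$ for all $v$.

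Let $\mathcal O$ be the closure of the set of vectors $B(v_j)\cdots B(v_1)x$ with $j\ge0$ and unit $v_1,\dots,v_j$. It lies in the unit sphere. Let $V$ be its span, and let $\mathcal S$ be the closed semigroup generated by the restrictions $B(v)|_V$, $|v|=1$. Every element of $\mathcal S$ maps $\mathcal O$ into itself. Hence $\mathcal S$ is compact and does not contain zero.

Choose $F\in\mathcal S$ of minimal rank $p\ge1$, and put $W=FV$. For $R\in\mathcal S$, the product $FRF$ has rank $p$, so $FR|_W$ is an automorphism of $W$. These automorphisms form a compact subsemigroup of $GL(W)$, hence a compact group. They therefore preserve a Euclidean norm $|\cdot|_W$. By homogeneity,

$$|FB(v)y|_W=|v|\,|y|_W,\qquad v\in\mathbb R^l,\ y\in W.$$

This is a formula of size $[l,p,p]$ with $p\le d$. Theorem A.2 gives $l\le h(p)\le h(2^{\lfloor\log_2d\rfloor})$. ∎

*Proof of Theorem 3.2.* (i) Let $w$ belong to the simplex of $\mathbb R^k$. Under the first alternative, there are square matrices $E_i$ of order $2^{\lfloor\log_2d\rfloor}$ with $|\sum_iv_iE_ix|=|v||x|$, and we take $A_i=\sqrt{rw_i}\,E_i$. Under the second, there are $d\times d$ matrices with $\sum_iE_ixx^\intercal E_i^\intercal=|x|^2I$, and we take $A_i=\sqrt r\operatorname{diag}(w)^{1/2}E_i$.

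In both cases $|M_1x|^2$ has the law of $rS_w$ for every unit $x$. By (2.2), $\kappa(s)=r[S_w]_s$ and $\varrho=r$. We pad with zeros if necessary. Uniform weights and $r=N_k$ give $\kappa(0)=1$, so $N(d,l)=N_k$.

If $s$ lies between $\alpha_1(r)$ and $\alpha_k(r)$, then $1$ lies between $rc_1(s)$ and $rc_k(s)$. By continuity, some $w$ satisfies $r[S_w]_s=1$. As $[S_w]_s$ increases strictly with $s$, this model has tail index $s$. Proposition 2.3 excludes all other values.

(ii) For each $d'\le d$, the pairs consisting of a normalized family and a unit vector form a compact set. The pairs satisfying (3.1) for all $j<n$ form closed subsets that decrease with $n$. Their intersection is empty by Lemma 3.3. So they are empty for some $n$, which we choose common to all $d'$.

Thus, for every pair, one of the polynomials $\Delta(\Pi_jx)$, $j<n$, is not identically zero, and is therefore positive almost surely. By the strict form of (2.3), $[|\Pi_nx|^2]_s$ is smaller than $c_k(s)^n$ for $0\le s<2$ and larger for $s>2$. This quantity is jointly continuous in the pair and in $s>0$. For $s=0$ it is upper semicontinuous in the pair.

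Let $J$ be $\{0\}$ or a compact interval in $(0,\infty)\setminus\{2\}$. Compactness, (2.2) and Lemma 2.2 give an $\eta>0$ such that

$$\left|\frac{\kappa(s)}{\varrho\,c_k(s)}-1\right|\ge\eta,\qquad s\in J,$$

for all models of type $(d,l)$ with $\varrho>0$. Taking $J=\{0\}$ yields $N(d,l)>N_k$. Taking for $J$ a neighborhood of $\alpha_k(r)\ne2$, and using $\kappa(\alpha)=1$, shows that tail indices at persistence $r$ cannot approach $\alpha_k(r)$. ∎

**Corollary 3.4.** *The least $l$ with $N(d,l)=N_d$ is $d*d$. The identity $N(d,l)=N_{\min(d,l)}$ holds for all $l$ if and only if $d\in\{1,2,4,8\}$.*

*Proof.* For $l<d$ we have $N(d,l)\ge N_l>N_d$, by the strict concavity used above. For $l\ge d$, Theorem 3.2 applies directly. Finally, by Theorem A.2, $(d,d)$ is a Hurwitz pair only if $d\in\{1,2,4,8\}$, and in that case $h(d)=d*d=d$. ∎

**Example 3.5 (ID BEKK-ARCH, continued).** Every bivariate model with $\varrho<N_2=1.781\ldots$ is stationary. Two terms, given by complex multiplication, already make this constant sharp. For $d=3$, the constant $N_3$ is sharp with four terms but not with three. □

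**Example 3.6 (Similarity BEKK-ARCH with several terms).** Before padding, the first construction in the proof makes $M_t$ a random similarity. So for $l\le d$, the bound $N_l$ is sharp only if a similarity model of dimension at most $d$ attains it. The required dimension grows exponentially with $l$. For instance, $N(31,10)>N_{10}=N(32,10)$. □

## 4 The threshold in high dimension

Standard estimates for $\psi$ give $k\log N_k>1$ and $k\log N_k\to1$.

**Theorem 4.1.** *Let $k=\min(d,l)$.*

*(i) As $k\to\infty$, we have $1<k\log N(d,l)\le\frac54+o(1)$.*

*(ii) If $k\to\infty$ and $\max(d,l)/k\to\infty$, then $k\log N(d,l)\to1$.*

*(iii) There is an absolute constant $\delta>0$ such that*

$$\log N(k,k)\ge(1+\delta)\log N_k\qquad\text{for all }k\notin\{1,2,4,8\}.$$

### 4.1 Upper bounds

We run many small extremal models side by side and mix them after each step.

**Lemma 4.2.** *Let $(E_i)$ be a normalized family of type $(d_0,l_0)$ with $d_0$ even. Suppose that $\|\sum_iE_ixx^\intercal E_i^\intercal\|\le|x|^2/p$ for all $x$, where $p\ge8$ is an integer. Then*

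$$\log N(nd_0,nl_0)\le\frac{1+2/p}{np}+O(n^{-3/2}),\qquad n\to\infty.$$

*Proof.* Below, $K$ denotes constants that depend on $p$ only. A probability vector $w$ with entries at most $1/p$ is a convex combination of vectors having $p$ entries equal to $1/p$. By convexity and Theorem A.3,

$$\mathbb ES_w^{-7/2}\le\mathbb E(\chi_p^2/p)^{-7/2}<\infty,\qquad\|S_w-1\|_{L^6}\le K|w|.\tag{4.1}$$

We have $|\log u-(u-1)+(u-1)^2/2|\le|u-1|^3(1+1/u)$ for $u>0$, and $\operatorname{Var}S_w=2|w|^2$. The Cauchy–Schwarz inequality now gives

$$-\mathbb E\log S_w\le|w|^2+K|w|^3.\tag{4.2}$$

Identify $\mathbb R^{d_0}$ with $\mathbb C^{d_0/2}$, and write $E(v)=\sum_iv_iE_i$. For $x=(x_1,\dots,x_n)\in(\mathbb R^{d_0})^n$, define $y=M_1x$ by

$$y_a=\frac1{\sqrt n}\sum_{j=1}^ne^{2\pi\mathrm iaj/n}E(m^{(j)})x_j,\qquad a=1,\dots,n,$$

with independent $m^{(j)}\sim\mathcal N(0,I_{l_0})$. The Fourier transform is an isometry, so this is a normalized family of type $(nd_0,nl_0)$.

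Let $q(x)=\sum_j|x_j|^4$ and $|x|=1$. The variable $S=|y|^2=\sum_j|E(m^{(j)})x_j|^2$ has the law of $S_w$, where

$$\max_iw_i\le1/p,\qquad|w|^2\le q(x)/p.\tag{4.3}$$

Each $\sqrt n\,y_a$ is centered Gaussian, with a covariance matrix of trace one and norm at most $1/p$. Consequently $nq(y)=n^{-1}\sum_a(n|y_a|^2)^2$ has mean at most $1+2/p$, and each of its moments is bounded uniformly in $n$ and $x$.

Put $\theta_t=\Pi_tx/|\Pi_tx|$. We have $q(\theta_1)=q(y)S^{-2}$ and $|S^{-2}-1|=|S-1|(S^{-1}+S^{-2})$. Hölder's inequality, (4.1) and (4.3) give

$$\mathbb E\big[(nq(\theta_1))^{3/2}\big]\le K,\qquad\mathbb E[nq(\theta_1)]\le1+2/p+Kq(x)^{1/2}.$$

By the Markov property, the first bound holds for every $\theta_t$ with $t\ge1$. The second then gives $\mathbb E[nq(\theta_t)]\le1+2/p+Kn^{-1/2}$ for $t\ge2$. By (4.2) and (4.3),

$$-\mathbb E\log|M_{t+1}\theta_t|^2\le\frac{1+2/p}{np}+Kn^{-3/2},\qquad t\ge2.$$

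Summing over $t$ and using $\|\Pi_t\|\ge|\Pi_tx|$ gives the same bound for $-\log\kappa(0)$. Now apply (2.4). ∎

*Proof of Theorem 4.1(i) and (ii).* The lower bounds follow from Proposition 2.3. For (i), take $E(v)x=vx/\sqrt8$, the product being that of the octonions. Then $d_0=l_0=p=8$. Apply Lemma 4.2 with $n=\lfloor k/8\rfloor$ and use the monotonicity of $N$.

For (ii), fix an even $p\ge8$ and let $n=\lfloor k/p\rfloor$. If $l\le d$, use a formula of size $[p,2^p,2^p]$ divided by $\sqrt p$, so that $(d_0,l_0)=(2^p,p)$. If $l>d$, use the $p\times p$ matrix units divided by $\sqrt p$, so that $(d_0,l_0)=(p,p^2)$. Eventually $nd_0\le d$ and $nl_0\le l$. Hence $\limsup k\log N(d,l)\le1+2/p$, and $p$ is arbitrarily large. ∎

### 4.2 The gap for $d=l$

We first make the concavity argument quantitative.

**Lemma 4.3.** *For $w$ in the simplex of $\mathbb R^k$,*

$$-\mathbb E\log S_w\ge\log N_k+\frac1{45}\sum_j(w_j-1/k)^2.$$

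*Proof.* Let $\bar w$ be uniform, $v=w-\bar w$, $Y=\sum_jv_jg_j^2$ and $\varphi(t)=-\mathbb E\log S_{\bar w+tv}$. Then $\mathbb EY^2=2|v|^2$ and $\mathbb EY^4=12|v|^4+48\sum_jv_j^4\le60|v|^4$. By symmetry, $\varphi'(0)=0$. For $0\le t<1$, the Cauchy–Schwarz and Hölder inequalities give

$$\varphi''(t)=\mathbb E\frac{Y^2}{S_{\bar w+tv}^2}\ge\frac{(\mathbb E|Y|)^2}{\mathbb ES_{\bar w+tv}^2}\ge\frac{(\mathbb EY^2)^3}{3\,\mathbb EY^4}\ge\frac2{45}|v|^2.$$

Integrate twice and use the convexity of $\varphi$ on $[0,1]$. ∎

For a real tensor $T=(T_{abc})_{a,b,c\le k}$, define

$$(G_1)_{aa'}=\sum_{b,c}T_{abc}T_{a'bc},\qquad U_1(b,c,b',c')=\sum_aT_{abc}T_{ab'c'}.$$

Let $U_1'$ be $U_1$ with $b$ and $b'$ exchanged. Exchanging $c$ and $c'$ gives the same tensor. Define $G_j,U_j,U_j'$ for $j=2,3$ by letting the $j$th index play the role of the first. For each $j$, direct expansion gives

$$|U_j|=|U_j'|=|G_j|,\qquad\langle U_j,U_j'\rangle=\tau(T):=\sum T_{abc}T_{ab'c'}T_{a'b'c}T_{a'bc'}.\tag{4.4}$$

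A formula of size $[k,k,k]$, divided by $\sqrt k$, would have $G_j=I$ and $\tau(T)=2-k$. The next proposition, proved in Section A.2, rules this out even approximately.

**Proposition 4.4.** *There is no sequence of real $k\times k\times k$ tensors, with $k\to\infty$, such that $|G_j-I|^2=o(k)$ for $j=1,2,3$ and $\tau(T)=-k+o(k)$.*

*Proof of Theorem 4.1(iii).* By Theorem 3.2(ii), it suffices to prove $\liminf k\log N(k,k)>1$. Suppose not. By (2.4), along a sequence $k\to\infty$ there are normalized families of type $(d',k)$, $d'\le k$, with $-\log\kappa(0)\le\log N_k+o(1/k)$. By (2.2) with $n=2$ and Lemma 4.3, there are unit vectors $x$ such that $y=M_1x$ satisfies

$$\Delta(x)+\mathbb E\Delta(y/|y|)=o(1/k).$$

Now $\Delta(y)$ is a non-negative quartic polynomial in a Gaussian vector, and $\mathbb E|y|^4\le3$. By Theorem A.3 and the Cauchy–Schwarz inequality, with an absolute constant $K$,

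$$\mathbb E\Delta(y)\le K\big(\mathbb E\sqrt{\Delta(y)}\big)^2\le K\,\mathbb E|y|^4\;\mathbb E\Delta(y/|y|)=o(1/k).$$

Regard $\mathbb R^{d'}$ as a subspace of $\mathbb R^k$ and pad the $A_i$ with zeros. Then $k^2\Delta(z)=\big|k\Sigma(z)-|z|^2I_k\big|^2$ for $z\in\mathbb R^{d'}$. Put

$$D=\Sigma(x),\qquad T_{abc}=\sqrt k\,(A_aD^{1/2})_{cb}.$$

We have $G_2=kD$, so $|G_2-I|^2=k^2\Delta(x)=o(k)$.

Represent $y$ as $D^{1/2}g$ with $g\sim\mathcal N(0,I_k)$. The $(c,c')$ entry of $k\Sigma(y)-|y|^2I$ is then

$$\sum_{b,b'}\big(U_1(b,c,b',c')-D_{bb'}\delta_{cc'}\big)g_bg_{b'}.$$

For a symmetric matrix $B$, $\mathbb E(g^\intercal Bg)^2=(\operatorname{tr}B)^2+2|B|^2$. Summing over $c$ and $c'$, we obtain

$$|G_3-I|^2+2\big|\tfrac12(U_1+U_1')-D\otimes I\big|^2=k^2\,\mathbb E\Delta(y)=o(k).$$

Since $|D\otimes I|^2=1+k\Delta(x)$ is bounded, $|G_3-I|^2$ and $|U_1+U_1'|^2$ are both $o(k)$. By (4.4),

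$$|G_1|^2+\tau(T)=o(k),\qquad|\tau(T)|\le|G_3|^2=k+o(k).$$

As $\operatorname{tr}G_1=\operatorname{tr}G_2=k$, it follows that $|G_1-I|^2=|G_1|^2-k=o(k)$ and $\tau(T)=-k+o(k)$. This contradicts Proposition 4.4. ∎

## 5 Concluding remarks

For first-order Gaussian BEKK-ARCH models, the analogue of Nelson's constant equals the chi-square value $N_{\min(d,l)}$ exactly at the Hurwitz pairs. A complete table of $N(d,l)$ would therefore determine $d*d$ for every $d$.

We have not computed $N(d,l)$ at any other pair, the smallest being $(3,3)$, and we give no numerical value for $\delta$. The limit points of $k\log N(k,k)$ lie in $(1,5/4]$. It would be interesting to know whether the octonion construction is asymptotically optimal.

## A Appendix

### A.1 Quoted theorems

**Theorem A.1** (Bougerol and Picard, 1992). *Let $(M_t,Q_t)$ be i.i.d., with $\mathbb E\log^+\|M_1\|$ and $\mathbb E\log^+|Q_1|$ finite. Suppose that no proper affine subspace is almost surely mapped into itself by $x\mapsto M_1x+Q_1$. Then $X_t=M_tX_{t-1}+Q_t$ has a non-anticipative strictly stationary solution if and only if the top Lyapunov exponent is negative. This solution is unique and is given by the backward series.*

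**Theorem A.2** (Hurwitz and Radon; see Shapiro, 2000). *Write $p=2^{4a+b}c$ with $c$ odd and $0\le b\le3$, and put $h(p)=8a+2^b$. A formula of size $[l,p,p]$ exists if and only if $l\le h(p)$. In particular, one of size $[p,p,p]$ exists if and only if $p\in\{1,2,4,8\}$.*

**Theorem A.3** (see Janson, 1997, Chapters 5–6). *For $0<a,b<\infty$, there is a constant $K(a,b)$ such that $\|f\|_{L^b}\le K(a,b)\|f\|_{L^a}$ for every polynomial $f$ of degree at most four in any finite number of jointly Gaussian variables.*

### A.2 Proof of Proposition 4.4

Rost (1996) and Boos (1998) derive Hurwitz's exact theorem from identities between tensor contractions. We use contractions along trees only, which keeps the errors under control.

A *colored tree* is a finite tree with labeled leaves in which every inner vertex has three edges, colored $1,2,3$. A leaf has the color of its edge. Trees are identified under isomorphisms that preserve colors and labels.

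A *flip* at an inner edge of color $j$ exchanges the two branches of a color $i\ne j$ attached to its endpoints. Both choices of $i$ give the same tree, and repeating a flip undoes it.

**Lemma A.4.** *Some colored tree returns to itself after an odd number of flips.*

*Proof.* Suppose that a tree has at least three leaves of some color, say color $1$. We claim that any two of them can be transposed by an odd number of flips.

Record the path between these two leaves by the word of its edge colors, which begins and ends with $1$. For distinct colors $a,b,c$, two moves are available:

- A subword $abc$ can be replaced by $ac$, by flipping its middle edge.
- A subword $ac$ can be replaced by $abc$ if the third edge at the corresponding vertex is an inner edge, by flipping that edge.

Among the trees reachable by flips, choose one in which the word is shortest. By the first move, the word alternates, say $1212\cdots1$.

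Suppose that it has at least five letters. All edges leaving the path have color $3$. One of them is an inner edge, because there is a third leaf of color $1$. Its vertex lies within a subword $12121$, and by symmetry we may take it to be the first or second vertex of that subword. The moves give, respectively,

$$12121\to132121\to13121\to1321,\qquad12121\to123121\to13121\to1321.$$

Both contradict minimality. So the word has three letters, and a flip at its middle edge transposes the two leaves. Undoing the preparatory flips proves the claim.

Now take a path of eight inner vertices whose successive edges have the colors

$$3,\ 2,\ 3,\ 1,\ 3,\ 2,\ 3,$$

and complete it with leaves. There are six leaves of color $1$ and four of color $2$. Reflection of the path preserves colors and acts on the leaves as a product of five transpositions. Carrying out these transpositions by flips returns the same labeled tree after an odd number of steps. ∎

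*Proof of Proposition 4.4.* Suppose that such a sequence exists. By (4.4), $|U_j+U_j'|^2=2|G_j|^2+2\tau(T)=o(k)$ for each $j$.

We first truncate. Let $P_j$ be the spectral projection of $G_j$ for the interval $[0,2]$, and put $\tilde T=(P_1\otimes P_2\otimes P_3)T$. We claim that the quantities associated with $\tilde T$ satisfy

$$\|\tilde G_j\|\le2,\qquad\|\tilde G_j-I\|_1=o(k),\qquad|\tilde U_j+\tilde U_j'|=o(\sqrt k).\tag{A.1}$$

The first bound follows from $\tilde G_j\preceq P_jG_jP_j$.

For $\lambda>2$ we have $\lambda\le\lambda^2\le4(\lambda-1)^2$. Hence $\operatorname{tr}((I-P_j)G_j)$ and $\operatorname{tr}((I-P_j)G_j^2)$ are $o(k)$. It follows that $|T-\tilde T|^2\le\sum_j\operatorname{tr}((I-P_j)G_j)=o(k)$. Since $|T|^2=\operatorname{tr}G_1=O(k)$, the second bound follows from

$$\|\tilde G_j-I\|_1\le2|T|\,|T-\tilde T|+\sqrt k\,|G_j-I|.$$

For the third, inserting $P_j$ in the contracted index changes each of $U_j$ and $U_j'$ by a tensor of squared norm $\operatorname{tr}((I-P_j)G_j^2)=o(k)$. The other two projections act on the four free indices. They commute with the exchange and do not increase the norm. This proves (A.1).

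For a colored tree $\mathsf t$, place a copy of $\tilde T$ at each inner vertex, with its $j$th index on the edge of color $j$, and sum over the indices of the inner edges. This gives a tensor $T_{\mathsf t}$ indexed by the leaves. A branch with $n$ inner vertices defines a linear map from the space $\mathbb R^k$ of its root edge to the tensor product of the spaces of its leaves. By the first bound in (A.1), this map has norm at most $2^{n/2}$.

If $\mathsf t'$ arises from a fixed tree $\mathsf t$ by a flip at an edge of color $j$, then $T_{\mathsf t}+T_{\mathsf t'}$ is the image of $\tilde U_j+\tilde U_j'$ under the tensor product of four branch maps. Therefore

$$|T_{\mathsf t}+T_{\mathsf t'}|=o(\sqrt k).\tag{A.2}$$

On the other hand, every fixed tree satisfies

$$|T_{\mathsf t}|^2=k+o(k).\tag{A.3}$$

For one inner vertex this is $\operatorname{tr}\tilde G_1=k+o(k)$. In general, view $\mathsf t$ as a branch rooted at a leaf edge of color $j$, with branch map $L$. Attaching a new vertex there changes the squared norm from $\operatorname{tr}(L^\intercal L)$ to $\operatorname{tr}(L^\intercal L\,\tilde G_j)$. The difference is at most $\|L\|^2\|\tilde G_j-I\|_1=o(k)$ in absolute value, so (A.3) follows by induction.

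Applying (A.2) along the odd cycle of Lemma A.4 gives $2|T_{\mathsf t}|=o(\sqrt k)$, which contradicts (A.3). ∎
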